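\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The continuous risk criteria under which zero-sum continuous-time stochastic games have a value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider finite-horizon zero-sum stochastic games for continuous-time Markov chains, played with the usual randomized policies that depend on the history of the states. We replace the exponential utility by an arbitrary functional $\rho$ of the law of the total payoff, assumed only to be weakly continuous on laws with a common bounded support. We find all such $\rho$ for which every finite game has a value: their upper and lower level sets, at non-extreme levels, must be defined by linear or exponential utilities, with a risk parameter that may depend on the level. Conversely, under these criteria every Borel model with bounded data and the usual compactness and continuity properties has a value, and Markov policies suffice. In particular, the only continuous utilities that always give a value are the linear and exponential ones, and the only continuous cash-additive criteria that do so are the entropic ones. Quantile and target-probability criteria fail as well. If the players may also select their policies by private lotteries, then a continuous monotone criterion gives a value in every finite game if and only if it has the betweenness property. An algorithm and two examples complete the paper.

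\section{Introduction}\label{intro}

Markov decision processes have been studied under many risk criteria, among them the exponential utility \cite{HM72}, general utilities \cite{BR14}, variance, value at risk, conditional value at risk (CVaR), and the probability of reaching a target. With one decision-maker, each criterion has an optimal value, and the task is to compute it.

In a zero-sum game the existence of a value is itself in question, and the theory has concentrated on the exponential utility. For discrete time see B\"auerle and Rieder \cite{BR17}. For continuous-time Markov chains, Ghosh, Kumar and Pal \cite{GKP16} treat the infinite horizon, and Wei \cite{Wei18} treats the finite horizon with bounded costs. Zhang, Guo and Xia \cite{ZGX21}, whose paper is our starting point, obtain a value and a Markov Nash equilibrium for Borel spaces and unbounded rates, and give a value iteration algorithm. They mention several of the other criteria as motivation. This raises the question of whether the exponential utility is a convenience or a necessity: \emph{for which risk criteria does every game have a value?}

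We answer this question for the policies of \cite{ZGX21} and all weakly continuous criteria. No monotonicity, convexity, cash additivity or time consistency is assumed. Write $C_\theta(R)=\theta^{-1}\ln\mathbb E e^{\theta R}$ and $C_0(R)=\mathbb ER$. For criteria that assign the value $c$ to a sure payoff $c$, the answer is that every finite game has a value if and only if
\begin{equation}\label{main}
\rho(R)=\sup\{c\in\R:\ C_{\vartheta(c)}(R)\ge c\}\quad\text{for a nonincreasing function }\vartheta:\R\to\R .
\end{equation}
Theorem \ref{Tmain} gives the statement without this normalization. Constant functions $\vartheta$ give the criteria of \cite{ZGX21} and the mean. Nonconstant ones give an infinite-dimensional family of further criteria with Markov Nash equilibria. Every other continuous criterion fails already in a game with one decision state and two actions for each player. We also determine how much of this failure can be repaired by private randomization over policies (Theorem \ref{Tmixed}). In finite games it repairs every continuous expected utility, but it repairs neither CVaR nor mean--variance.

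The closest earlier results characterize the exponential utility by axioms on a single decision-maker. Among expected utilities, it and the linear one are singled out by invariance under changes of wealth \cite{Pratt64,HM72}. Kupper and Schachermayer \cite{KS09} obtain the entropic risk measures from law invariance and time consistency, and Mu, Pomatto, Strack and Tamuz \cite{MPST24} obtain their mixtures from monotonicity and additivity for independent sums. The minimax property leads to a different class, since the criteria \eqref{main} need not be cash-additive. Their form, a family of risk measures indexed by a level, is that of the aspirational preferences of Brown, De Giorgi and Sim \cite{BDS12}. Betweenness and its representation by level-dependent utilities are due to Dekel \cite{Dekel86} and Chew \cite{Chew89}, and Weber \cite{Weber06} has a related representation for risk measures. Crawford \cite{Crawford90} showed that Nash equilibria can fail to exist when preferences are not quasiconcave in the probabilities. Our test games use an old device, in which the player who replies can cancel or amplify the opponent's move; compare Blackwell \cite{Bla56} and Berkovitz \cite{Ber64}. The new step is to show that, through the accumulated payoff, this device detects every departure from an exponential utility.

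Section \ref{model} describes the model and the criteria, and Section \ref{prelim} introduces the test games. The main theorems are in Section \ref{results}. Section \ref{algo} gives the algorithm, Section \ref{examples} the examples, and Section \ref{concl} concludes. Three longer proofs are collected in the appendices.

\section{The model of stochastic games}\label{model}

\textbf{Notation:} $\cP_K$ is the set of probability measures on $[-K,K]$, and $\cP:=\bigcup_{K>0}\cP_K$. Each $\cP_K$ is compact in the weak topology, which is metrized by the Wasserstein distance $d(\mu,\nu):=\inf\mathbb E|X-Y|$, the infimum being over couplings of $\mu$ and $\nu$. We write $\delta_y$ for the Dirac measure and $\tau_w\mu$ for the translate of $\mu$ by $w$. A density is identified with its measure. The word ``between'' includes the endpoints.

We use the model of \cite{ZGX21},
\[
\mathbb M:=\{S,\ (A,A(x)),\ (B,B(x)),\ r(x,a,b),\ q(dy|x,a,b),\ g(x)\},
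\]
together with a horizon $T>0$ and an initial state. Here $S,A,B$ are Borel spaces, and $A(x),B(x)$ are the nonempty sets of actions available in state $x$; the admissible triples $(x,a,b)$ form a Borel set. The Borel functions $r$ and $g$ are the payoff rate and the terminal reward of player~1, and $q$ is a conservative kernel of transition rates.

\begin{ass}\label{A}
\begin{description}
\item[(i)] The functions $r$, $g$ and $q(\{x\}|x,a,b)$ are bounded.
\item[(ii)] For all $x\in S$ and Borel $D\subset S$, the sets $A(x),B(x)$ are compact, and $r(x,\cdot,\cdot)$ and $q(D|x,\cdot,\cdot)$ are continuous.
\end{description}
\end{ass}

A model is \emph{finite} if $S,A,B$ are finite. It is \emph{elementary} if it is finite, each player has two actions in the initial state, and all other states are absorbing, offer no choice and have payoff rate zero.

A \emph{policy} $\pi_1\in\Pi_1$ specifies a distribution $\pi_1(da|\omega,t)$ on $A(x_{t-})$ as a Borel function of $t$ and of the states and jump times before $t$. It is \emph{Markov}, written $\pi_1\in\Pi_1^m$, if it depends only on $(x_{t-},t)$. The sets $\Pi_2$ and $\Pi_2^m$ are defined in the same way. These are the policies of \cite[Definition 2.1]{ZGX21}; they observe neither the opponent's actions nor the accumulated payoff. Under $(\pi_1,\pi_2)$ the process $\{x_t\}$ jumps with the rates obtained by averaging $q$ over $\pi_1\otimes\pi_2$, and the total payoff is
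\[
R:=\int_0^T\int_{A\times B}r(x_t,a,b)\,\pi_1(da|\omega,t)\,\pi_2(db|\omega,t)\,dt+g(x_T).
\]
Let $\cL(\pi_1,\pi_2)$ be the law of $R$. Under Assumption \ref{A}, all these laws lie in one $\cP_K$.

\begin{defn}
A \emph{criterion} is a map $\rho:\cP\to\R$. It is \emph{continuous} if it is continuous, hence uniformly continuous, on every $\cP_K$. A model has a \emph{$\rho$-value} if its lower and upper values agree:
\begin{equation}\label{val}
\sup_{\pi_1\in\Pi_1}\inf_{\pi_2\in\Pi_2}\rho(\cL(\pi_1,\pi_2))=\inf_{\pi_2\in\Pi_2}\sup_{\pi_1\in\Pi_1}\rho(\cL(\pi_1,\pi_2)).
\end{equation}
A policy is \emph{$\eta$-optimal} if it guarantees this number up to $\eta$ against every policy of the opponent. A pair of $0$-optimal policies is a \emph{Nash equilibrium}.
\end{defn}

Expected utilities with a continuous utility function, mean--variance and CVaR are continuous criteria. For $\theta\ne0$ put
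\[
e_\theta(y):=\frac{e^{\theta y}-1}{\theta},\qquad C_\theta(\mu):=\frac1\theta\ln\int e^{\theta y}\mu(dy),
\]
and let $e_0(y):=y$ and $C_0(\mu):=\int y\,\mu(dy)$. The \emph{entropic criterion} $C_\theta(\mu)$ is jointly continuous on $\R\times\cP_K$ and nondecreasing in $\theta$. It tends to the maximum of the support of $\mu$ as $\theta\to\infty$, and to the minimum as $\theta\to-\infty$. Since $C_\theta(\mu)-c$ has the sign of $\int e_\theta(y-c)\mu(dy)$, the sets $\{C_\theta\ge c\}$, $\{C_\theta\le c\}$ and $\{C_\theta=c\}$ are convex.

\begin{defn}\label{Dexp}
A continuous criterion $\rho$ is of \emph{exponential type} if the following statement holds for $\rho$, or holds with $-\rho$ in place of $\rho$: for every $v$ with $\inf\rho<v<\sup\rho$ there are real numbers $\theta,c,\theta',c'$ such that, as subsets of $\cP$,
\begin{equation}\label{exp}
\{\rho\ge v\}=\{C_\theta\ge c\},\qquad\{\rho\le v\}=\{C_{\theta'}\le c'\}.
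\end{equation}
\end{defn}

Our goal is to show that these are exactly the continuous criteria for which \eqref{val} always holds.

\section{Preliminaries}\label{prelim}

We first record the known result on entropic criteria.

\begin{lem}\label{Lknown}
Under Assumption \ref{A}, for every $\theta\in\R$ the model has a $C_\theta$-value $V(\theta)$ and a Nash equilibrium $(\pi_1^\theta,\pi_2^\theta)\in\Pi_1^m\times\Pi_2^m$.
\end{lem}

\begin{proof}
For $\theta>0$ this is \cite[Proposition 4.1(d)]{ZGX21}. For $\theta<0$, apply that result to $(-r,-g)$ with the players interchanged. For $\theta=0$ see \cite{GZ17}; the proof in \cite{ZGX21} also applies, with $\theta r\varphi$ and $e^{\theta g}$ replaced by $r$ and $g$ in the Shapley equation.
\end{proof}

Next we define the \emph{test games}. The data are $\eps\ge0$, $y_0\in\R$, $T>0$, a law $\mu\in\cP$, and a signed measure $\sigma$ with
\begin{equation}\label{adm}
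\sigma(\R)=0,\qquad 2|\sigma|\le\mu .
\end{equation}
The states are an initial state $o$ and the points $y$ of the support of $\mu$. Each $y$ is absorbing, with payoff rate $0$ and $g(y)=y$. In state $o$ we take $A(o)=B(o)=\{-1,1\}$, $g(o)=y_0$, and
\[
r(o,a,b)=\eps(a+b),\qquad q(dy|o,a,b)=\mu(dy)+(a+b)\sigma(dy)\quad(y\ne o).
\]
Thus $o$ is left at rate $1$. A policy amounts to the mean action before the jump, that is, to a Borel function $\alpha:[0,T]\to[-1,1]$ for player~1 and a similar function $\beta$ for player~2. With $z:=\alpha+\beta$ and $W(t):=\int_0^tz(s)ds$, the law of $R$ is
\begin{equation}\label{law}
\cL(z)=\int_0^Te^{-t}\,\tau_{\eps W(t)}\big(\mu+z(t)\sigma\big)\,dt+e^{-T}\delta_{y_0+\eps W(T)} .
\end{equation}
It is symmetric in the two players.

\begin{lem}\label{Lround}
If $\rho$ is continuous and every elementary model has a $\rho$-value, then every test game has a $\rho$-value.
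\end{lem}

\begin{proof}
Replace $\mu$ and $\sigma$ by their images under the rounding $y\mapsto\lfloor ny\rfloor/n$. This preserves \eqref{adm} and gives an elementary model. For each pair of policies, the two total payoffs can be coupled so that they differ by at most $1/n$. By uniform continuity of $\rho$, the lower and upper values converge as $n\to\infty$.
\end{proof}

We say that $\rho$ has \emph{property} (M) if
\[
\rho\big(\tfrac12(\xi+\xi')\big)\text{ lies between }\rho(\xi)\text{ and }\rho(\xi')\quad\text{whenever }\xi,\xi'\in\cP,\ \ \xi\le2\xi',\ \ \xi'\le2\xi .
\]

\begin{lem}\label{Lmid}
If $\rho$ is continuous and every elementary model has a $\rho$-value, then $h(c):=\rho(\delta_c)$ is monotone on $\R$, and $\rho$ has property {\rm(M)}.
\end{lem}

\begin{proof}
Consider first a game with payoff $f(\bar a+\bar b)$, where the players choose $\bar a,\bar b\in[-1,1]$. Against any choice of one player, the other can produce the sum $0$, and can also produce at least one of the sums $\pm1$. So the lower value is at most $f(0)$ and at most $\max f(\pm1)$, while the upper value is at least $f(0)$ and at least $\min f(\pm1)$. If the game has a value, then $f(0)$ lies between $f(-1)$ and $f(1)$.

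The model with one state, $T=1$, $r=\eps(a+b)$ and $g=c$ is such a game, with $f(s)=h(c+\eps s)$. Hence the closed sets $\{h\le v\}$ and $\{h\ge v\}$ are midpoint convex, and so are intervals, for every $v$. This means that $h$ is monotone.

By rounding and continuity, it suffices to prove (M) for finitely supported $\xi,\xi'$. Put $m=(\xi+\xi')/2$ and $\varsigma=(\xi'-\xi)/2$, so that $|\varsigma|\le m/3$. Choose an atom $y_0$ of $m$, and $T$ with $e^{-T}\le m(\{y_0\})/3$. The data
\[
\eps=0,\qquad\mu=\frac{m-e^{-T}\delta_{y_0}}{1-e^{-T}},\qquad\sigma=\frac{\varsigma}{1-e^{-T}}
\]
satisfy \eqref{adm}, and \eqref{law} becomes
\begin{equation}\label{aff}
\cL(z)=m+(\bar a+\bar b)\varsigma,\qquad\bar a:=\frac{\int_0^Te^{-t}\alpha(t)dt}{1-e^{-T}},\quad\bar b:=\frac{\int_0^Te^{-t}\beta(t)dt}{1-e^{-T}} .
\end{equation}
Now apply the first paragraph to $f(s)=\rho(m+s\varsigma)$.
\end{proof}

\section{The existence of values and Nash equilibria}\label{results}

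Necessity is proved in three steps: 1) property (M) forces $\rho$ to be constant on many hyperplanes; 2) the accumulated payoff forces these hyperplanes to be exponential; 3) the exponential hyperplanes determine the level sets on all of $\cP$.

Let $\cD_K$ be the set of probability densities on $[-K,K]$ that are essentially bounded and essentially bounded away from zero. It is convex and dense in $\cP_K$. A function $u\in L^\infty[-K,K]$ is called a \emph{wall of level $v$} if $\|u\|_\infty=1$, $u$ takes each sign on a set of positive measure, and
\[
\rho(p)=v\quad\text{for all }p\in\cD_K\text{ with }\int up=0 .
\]

\begin{prop}\label{Pwall}
Let $\rho$ be a continuous criterion with property {\rm(M)}.
\begin{description}
\item[(a)] If $p_0,p_1\in\cD_K$ and $\rho(p_0)<v<\rho(p_1)$, then there is a wall $u$ of level $v$ with $\int up_0<0<\int up_1$.
\item[(b)] For a wall $u$ of level $v$, let $\cC^\pm(u)$ be the closure in $\cP_K$ of $\{p\in\cD_K:\pm\int up\ge0\}$. These two sets cover $\cP_K$, and $\rho=v$ on their intersection. Hence $\rho$ takes the value $v$ on every continuous path in $\cP_K$ from $\cC^-(u)$ to $\cC^+(u)$.
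\item[(c)] Let $\xi=f(y)dy+s\delta_{y_1}\in\cP_K$, with $f$ bounded and $s>0$. If $u$ is a wall and $\pm\int uf>s$, then $\xi\in\cC^\pm(u)$.
\end{description}
\end{prop}

Appendix A contains the proof. The next proposition is the central construction, and it does not involve $\rho$. Unless $u$ is linear or exponential, it gives a test game in which the player who replies decides the sign of $\mathbb Eu(R)$.

\begin{prop}\label{Pkey}
Let $u\in L^\infty[-K,K]$ take each sign on a set of positive measure. Suppose that $u$ is not a.e.\ equal to $\kappa\,e_\theta(\cdot-c)$ for any real $\kappa,\theta,c$. Then there is a test game whose laws all lie in $\cP_K$ and have the form
\[
\cL(z)=f_z(y)\,dy+e^{-T}\delta_{y(z)},\qquad M:=\sup_z\|f_z\|_\infty<\infty,
\]
such that, for every Borel $\alpha:[0,T]\to[-1,1]$,
\begin{equation}\label{key}
\int uf_0\le-2e^{-T},\qquad\max\Big\{\int uf_{\alpha+1},\ \int uf_{\alpha-1}\Big\}\ge2e^{-T}.
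\end{equation}
\end{prop}

This is proved in Appendix B. Call a pair $(\theta,c)$ \emph{flat on $\cP_K$} if $|c|<K$ and $\rho$ is constant on $\{C_\theta=c\}\cap\cP_K$. That set contains $\delta_c$, so the constant is $h(c)=\rho(\delta_c)$.

\begin{prop}\label{Pflat}
Suppose that $\rho$ is continuous and every elementary model has a $\rho$-value. Let $p_0,p_1\in\cD_K$ and $\rho(p_0)<\rho(p_1)$. For all but countably many $v\in(\rho(p_0),\rho(p_1))$ there is a pair $(\theta,c)$, flat on $\cP_K$, such that $h(c)=v$ and $\{C_\theta=c\}$ meets the segment $[p_0,p_1]$.
\end{prop}

\begin{proof}
By Lemma \ref{Lmid} and Proposition \ref{Pwall}(a), we can choose for each $v$ in the interval a wall $u_v$ of level $v$ that separates $p_0$ from $p_1$. Different levels have different walls. Since $L^1[-K,K]$ is separable, only countably many $u_v$ are isolated in this family for the $L^1$ norm. Fix $v$ such that $u_v$ is not isolated.

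Suppose that $u_v$ is not of the form $\kappa e_\theta(\cdot-c)$. Take the test game of Proposition \ref{Pkey} for $u_v$, and choose $v'\ne v$ with $M\|u_v-u_{v'}\|_1<e^{-T}$. Let $\alpha$ be a policy of player~1. By \eqref{key} and Proposition \ref{Pwall}(c), there is $b\in\{-1,1\}$ such that
\[
\cL(0)\in\cC^-(u)\quad\text{and}\quad\cL(\alpha+b)\in\cC^+(u)\qquad\text{for both }u=u_v\text{ and }u=u_{v'} .
\]
The replies $\beta_s=-(1-s)\alpha+sb$, $0\le s\le1$, give a continuous path between these two laws. By Proposition \ref{Pwall}(b), one reply yields $\rho=v$ and another yields $\rho=v'$. The same holds with the players interchanged. So the lower value is at most $\min(v,v')$ and the upper value is at least $\max(v,v')$, contrary to Lemma \ref{Lround}.

Thus $u_v=\kappa e_\theta(\cdot-c)$. Since $u_v$ changes sign, $\kappa\ne0$ and $|c|<K$. As $u_v$ is continuous, every $\xi\in\cP_K$ with $\pm\int u_v\,d\xi>0$ lies in $\cC^\pm(u_v)$. A law in $\cP_K$ with $C_\theta=c$ is a limit of its mixtures with $\delta_K$, and also of its mixtures with $\delta_{-K}$. It therefore lies in both sets $\cC^\pm(u_v)$, and $\rho=v$ there. So $(\theta,c)$ has the required properties.
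\end{proof}

We can now prove the main result.

\begin{thm}\label{Tmain}
For a continuous criterion $\rho$, the following assertions are equivalent.
\begin{description}
\item[(a)] Every elementary model has a $\rho$-value.
\item[(b)] Every finite model has a $\rho$-value.
\item[(c)] Every model satisfying Assumption \ref{A} has a $\rho$-value.
\item[(d)] $\rho$ is of exponential type.
\end{description}
If they hold, then under Assumption \ref{A} both players have $\eta$-optimal Markov policies for every $\eta>0$. If moreover the value is neither $\inf\rho$ nor $\sup\rho$, there is a Markov Nash equilibrium.
\end{thm}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a). Replacing $\rho$ by $-\rho$ amounts to interchanging the players, and affects none of the assertions.

\emph{(a) implies (d).} By Lemma \ref{Lmid} we may assume that $h$ is nondecreasing. We claim that, if $(\theta,c)$ is flat on $\cP_K$, then for $\xi\in\cP_K$
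\begin{equation}\label{sides}
C_\theta(\xi)\ge c\ \Rightarrow\ \rho(\xi)\ge h(c),\qquad C_\theta(\xi)\le c\ \Rightarrow\ \rho(\xi)\le h(c).
\end{equation}
Suppose that the first implication fails. By flatness and density there is $p_0\in\cD_K$ with $C_\theta(p_0)>c$ and $\rho(p_0)<h(c)$. Since $|c|<K$, there is $p_1\in\cD_K$ with $C_\theta(p_1)=c$, and then $\rho(p_1)=h(c)$. Proposition \ref{Pflat} gives a flat pair $(\theta',c')$ with $h(c')<h(c)$ such that $H':=\{C_{\theta'}=c'\}\cap\cP_K$ meets $[p_0,p_1]$. The convex set $H'$ is disjoint from $\{C_\theta=c\}$, because $\rho$ takes different values on the two sets. It contains $\delta_{c'}$, and $c'<c$. Hence $C_\theta<c$ on $H'$. This is impossible, as $C_\theta\ge c$ on $[p_0,p_1]$. The second implication is proved in the same way.

Now let $\inf\rho<v<\sup\rho$. For all large $n$, $\rho$ takes values on both sides of $v$ on $\cD_n$. By Proposition \ref{Pflat}, there are $c_-<c_+$ with $h(c_-)<v<h(c_+)$, and there are pairs $(\theta_n,c_n)$, flat on $\cP_n$, with
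\[
v-1/n<h(c_n)<v .
\]
For large $n$ we have $c_-<c_n<c_+$. Choose $s\in(0,1)$ so small that the laws
\[
\xi_-=(1-s)\delta_{c_-}+s\delta_{c_++1},\qquad\xi_+=(1-s)\delta_{c_+}+s\delta_{c_--1}
\]
satisfy $\rho(\xi_-)<v<\rho(\xi_+)$. For large $n$, \eqref{sides} gives $C_{\theta_n}(\xi_-)<c_+$ and $C_{\theta_n}(\xi_+)>c_-$. These inequalities bound $\theta_n$ from above and from below. Pass to a subsequence along which $(\theta_n,c_n)\to(\theta,c)$.

Let $\xi\in\cP$. If $\rho(\xi)\ge v$, then \eqref{sides} gives $C_{\theta_n}(\xi)>c_n$ for large $n$, so $C_\theta(\xi)\ge c$. If $C_\theta(\xi)>c$, then \eqref{sides} gives $\rho(\xi)\ge h(c_n)$ for large $n$, so $\rho(\xi)\ge v$. If $C_\theta(\xi)=c$, apply this to $\tau_w\xi$ and let $w\downarrow0$. This proves the first identity in \eqref{exp}. The second follows in the same way from pairs with $v<h(c_n)<v+1/n$.

\emph{(d) implies (c) and the remaining assertions.} We may assume that $\rho$ itself satisfies \eqref{exp}. Suppose that
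\[
\sup_{\Pi_1^m}\inf_{\Pi_2}\rho(\cL(\pi_1,\pi_2))<v<\inf_{\Pi_2^m}\sup_{\Pi_1}\rho(\cL(\pi_1,\pi_2))
\]
for some $v$, and write $\{\rho\ge v\}=\{C_\theta\ge c\}$. We use Lemma \ref{Lknown}. If $V(\theta)\ge c$, then $\pi_1^\theta$ guarantees $\rho\ge v$. Otherwise $\pi_2^\theta$ guarantees $\rho<v$. Both cases are contradictory. So the value $v^*$ exists, and there are $\eta$-optimal Markov policies.

Finally, let $\inf\rho<v^*<\sup\rho$, and take $\theta,c,\theta',c'$ as in \eqref{exp} for $v^*$. If $V(\theta)<c$, then $\pi_2^\theta$ confines the law of $R$ to the compact set $\{C_\theta\le V(\theta)\}\cap\cP_K$. The maximum of $\rho$ on this set is less than $v^*$, a contradiction. So $V(\theta)\ge c$, and $\pi_1^\theta$ is $0$-optimal. In the same way $\pi_2^{\theta'}$ is $0$-optimal.
\end{proof}

For a nonincreasing $\vartheta:\R\to\R$, put $\rho_\vartheta(\mu):=\sup\{c:C_{\vartheta(c)}(\mu)\ge c\}$.

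\begin{cor}\label{Cclass}
Let $\rho$ be a continuous criterion. In each case below, the stated condition is necessary and sufficient for every finite model to have a $\rho$-value.
\begin{description}
\item[(a)] If $\rho(\delta_c)=c$ for all $c$, the condition is that $\rho=\rho_\vartheta$ for a nonincreasing $\vartheta:\R\to\R$. Every such $\rho_\vartheta$ is continuous, and it admits a Markov Nash equilibrium under Assumption \ref{A}.
\item[(b)] If $\rho$ is cash-additive, meaning that $\rho(\delta_0)=0$ and $\rho(\tau_w\mu)=\rho(\mu)+w$, the condition is that $\rho=C_\theta$ for some $\theta\in\R$.
\item[(c)] If $\rho(\mu)=\int U\,d\mu$ with $U$ continuous, the condition is that $U=\kappa_0+\kappa_1e_\theta$ for some real $\kappa_0,\kappa_1,\theta$.
\end{description}
\end{cor}

\begin{proof}
(a) The function $c\mapsto C_{\vartheta(c)}(\mu)-c$ is strictly decreasing. It follows that
\[
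\{\rho_\vartheta\ge v\}=\{C_{\vartheta(v-)}\ge v\},\qquad\{\rho_\vartheta\le v\}=\{C_{\vartheta(v+)}\le v\}.
\]
These sets are closed in each $\cP_K$. So $\rho_\vartheta$ is continuous and of exponential type, and its range is $\R$. Conversely, let $\rho$ be of exponential type with $\rho(\delta_c)=c$. Testing on Dirac measures shows that \eqref{exp} holds for $\rho$ itself, and that $\{\rho\ge c\}=\{C_{\vartheta(c)}\ge c\}$ for some function $\vartheta$. Suppose that $c<c'$ and $\vartheta(c)<\vartheta(c')$. A normal law of variance $s^2$ has $C_{\vartheta(c')}-C_{\vartheta(c)}=(\vartheta(c')-\vartheta(c))s^2/2$. Taking $s$ large, truncating and translating, we find $\mu\in\cP$ with $C_{\vartheta(c')}(\mu)=c'$ and $C_{\vartheta(c)}(\mu)<c$. Then $c'\le\rho(\mu)<c$, which is absurd. So $\vartheta$ is nonincreasing and $\rho=\rho_\vartheta$.

(b) By (a), the existence of values gives $\{\rho\ge0\}=\{C_\theta\ge0\}$ for some $\theta$, and cash additivity then gives $\rho=C_\theta$. The converse is Lemma \ref{Lknown}.

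(c) Utilities of the stated form give criteria of exponential type. Conversely, we may assume that $U$ is nonconstant and that $\rho$ satisfies \eqref{exp}; fix one level $v$. A law with $C_\theta=c$ has $\rho\ge v$, and its translates to the left have $\rho<v$. So $\rho=v$ on $\{C_\theta=c\}$. In particular $U(c)=v$. The two-point laws in this set give
\[
\frac{U(y)-v}{e_\theta(y-c)}=\frac{U(y')-v}{e_\theta(y'-c)}\qquad(y<c<y').
\]
Hence $U-v$ is a multiple of $e_\theta(\cdot-c)$, which is an affine function of $e_\theta$.
\end{proof}

Proposition \ref{Pkey} also settles the two most common discontinuous criteria.

\begin{cor}\label{Cquant}
For each $\lambda\in(0,1)$ there is an elementary model that has no value for the quantile $Q_\lambda(\mu):=\min\{y:\mu((-\infty,y])\ge\lambda\}$ and no value for the target probability $\mu([0,\infty))$.
\end{cor}

\begin{proof}
Apply Proposition \ref{Pkey} with $K=1$ and $u=I_{(0,1]}-(1-\lambda)$, where $I$ denotes the indicator function. Put $w=e^{-T}/(2M)$. Moving the threshold from $0$ to $\pm w$ changes $\int uf_z$ by at most $e^{-T}/2$, and the atom contributes at most $e^{-T}$. So, against any policy of either player, the opponent has one reply for each of the inequalities
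\[
\mathbb P(R>-w)\le1-\lambda-\tfrac12e^{-T},\qquad\mathbb P(R>w)\ge1-\lambda+\tfrac12e^{-T}.
\]
They give $Q_\lambda\le-w$ and $Q_\lambda\ge w$, respectively. Rounding as in Lemma \ref{Lround}, with $1/n<w$, leaves a gap between the lower and upper values of both criteria.
\end{proof}

A policy randomizes over actions at each instant, but only the averaged payoff rate is collected. A player therefore cannot use it to make the accumulated payoff uncertain for an opponent who knows the policy. We now give the players this ability. A \emph{mixed policy} is a policy that depends measurably on a private uniform random variable, drawn before play begins. The two players' variables are independent, and $\rho$ is applied to the overall law of $R$.

A criterion has the \emph{betweenness property} if $\rho(s\mu+(1-s)\nu)$ lies between $\rho(\mu)$ and $\rho(\nu)$ for all $\mu,\nu\in\cP$ and $s\in[0,1]$. It is \emph{monotone} if it is nondecreasing for first-order stochastic dominance.

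\begin{thm}\label{Tmixed}
Let $\rho$ be a continuous criterion.
\begin{description}
\item[(a)] If $\rho$ has the betweenness property, then every finite model has a $\rho$-value in mixed policies.
\item[(b)] If $\rho$ is monotone and every elementary model has a $\rho$-value in mixed policies, then $\rho$ has the betweenness property.
\end{description}
\end{thm}

The proof is in Appendix C.

\begin{rem}
The two theorems distinguish two obstructions. For a continuous utility that is neither linear nor exponential, some finite model has no value, but private lotteries always restore it. For a continuous monotone criterion without betweenness, such as CVaR, they do not. The counterexamples in that case have $r\equiv0$, so adding the accumulated payoff to the state, as one does for a single decision-maker \cite{BR14}, does not help either.
\end{rem}

\section{Algorithm}\label{algo}

A game with criterion $\rho_\vartheta$ reduces to a short sequence of risk-sensitive games. Since $C_{\vartheta(c)}(\mu)$ is nonincreasing in $c$, we have for $\eta\ge0$
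\begin{equation}\label{slope}
C_{\vartheta(c)}(\mu)\ge c-\eta\ \Rightarrow\ \rho_\vartheta(\mu)\ge c-\eta,\qquad
C_{\vartheta(c)}(\mu)\le c+\eta\ \Rightarrow\ \rho_\vartheta(\mu)\le c+\eta .
\end{equation}
Let Assumption \ref{A} hold, let $|R|\le K$, and fix $\eta\in(0,2K)$. We use a subroutine that, given $\theta$, returns a number $\hat V$ and Markov policies $\hat\pi_1,\hat\pi_2$ that guarantee $C_\theta\ge\hat V-\eta$ and $C_\theta\le\hat V+\eta$, respectively. For $\theta\ne0$ one can use the value iteration of \cite[Section 5]{ZGX21}. For $\theta=0$ one can use it with a small nonzero parameter, since $|C_\theta-C_0|\le|\theta|K^2/2$ on $\cP_K$ by Hoeffding's lemma.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $c_1=-K$ and $c_2=K$, and choose any Markov policies $\pi_1,\pi_2$.
\item Set $c=(c_1+c_2)/2$ and call the subroutine with $\theta=\vartheta(c)$.
\item If $\hat V\ge c$, set $(c_1,\pi_1)=(c,\hat\pi_1)$. Otherwise set $(c_2,\pi_2)=(c,\hat\pi_2)$.
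\item If $c_2-c_1>\eta$, go to step 2. Otherwise output $c_1,c_2,\pi_1,\pi_2$.
\end{enumerate}

\begin{thm}
Algorithm 1 stops after $\lceil\log_2(2K/\eta)\rceil$ calls of the subroutine. The $\rho_\vartheta$-value lies in $[c_1-\eta,c_2+\eta]$, and the output policies are $3\eta$-optimal.
\end{thm}

\begin{proof}
Each call halves $c_2-c_1$. At every stage $\pi_1$ guarantees $\rho_\vartheta\ge c_1-\eta$ and $\pi_2$ guarantees $\rho_\vartheta\le c_2+\eta$. This holds initially because $|R|\le K$, and it is preserved by \eqref{slope}.
\end{proof}

\begin{rem}\label{Runb}
Let $\vartheta$ be continuous, nonincreasing and nowhere zero. Then boundedness of the model can be replaced by two properties, required for every $\theta\ne0$: that $\sup_{\pi_1,\pi_2}\mathbb Ee^{\theta R}<\infty$, and that $C_\theta$ admits a Markov Nash equilibrium. For the unbounded models of \cite{ZGX21}, these are the conclusions of Lemma 3.1(c) and Theorem 4.1 there, applied to $\pm(r,g)$.

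Indeed, define $\rho_\vartheta$ by the same formula. The convex functions $\theta\mapsto\ln\mathbb Ee^{\theta R}$ vanish at $0$ and are locally bounded above uniformly in the policies, so they are locally equi-Lipschitz. Hence $V$ is continuous on $\R\setminus\{0\}$; it is also nondecreasing. The equation $V(\vartheta(c))=c$ therefore has a unique root $c^*$. By \eqref{slope} with $\eta=0$, the equilibrium for $\theta=\vartheta(c^*)$ is a Nash equilibrium for $\rho_\vartheta$, with value $c^*$.
\end{rem}

\section{Examples}\label{examples}

\begin{exm}[CVaR and mean--variance]
Take the test game with absorbing states $0,1,2$ and
\[
\eps=0,\quad y_0=2,\quad T=\ln3,\quad\mu=\tfrac1{16}(6,6,4),\quad\sigma=\tfrac1{16}(1,-3,2).
\]
With $s=\bar a+\bar b\in[-2,2]$ as in \eqref{aff}, the law of $R$ on $\{0,1,2\}$ is $\frac1{24}(6+s,\ 6-3s,\ 12+2s)$. The CVaR at level $1/2$, that is, the mean of the lower half of the distribution, equals \cite{RU02}
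\[
\max_c\big\{c-2\,\mathbb E(c-R)^+\big\}=\frac12+\frac{|s|}{12}.
\]
So the lower value is $1/2$ and the upper value is $7/12$. In the same game,
\[
\mathbb ER=\frac{30+s}{24},\qquad{\rm Var}\,R=\frac{396+60s-s^2}{576},\qquad\mathbb ER-\frac25{\rm Var}\,R=\frac{39}{40}+\frac{s^2}{1440}.
\]
The lower and upper mean--variance values thus differ by $1/1440$. Rescaling $g$ gives an example for any positive weight on the variance. Mixed policies only replace $\bar a,\bar b$ by their expectations, so both gaps persist.
\end{exm}

\begin{exm}[Level-dependent risk aversion]
Let $\vartheta(c)=-e^c$. Then $\rho_\vartheta(\mu)$ is the unique $c$ with
\[
\int\exp\big(-e^c(y-c)\big)\,\mu(dy)=1 .
\]
A higher level is thus tested with a higher risk aversion. This criterion is monotone and never exceeds the mean. It is not entropic, so by Corollary \ref{Cclass} it is neither cash-additive nor the certainty equivalent of a continuous, strictly increasing utility. Nevertheless, every model satisfying Assumption \ref{A} has a Markov Nash equilibrium for it. By Remark \ref{Runb}, the value is the root of $V(-e^c)=c$.
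\end{exm}

\section{Conclusion}\label{concl}

For finite-horizon zero-sum games with the policies of \cite{ZGX21}, we have classified the continuous criteria under which every finite game has a value. They are the criteria of exponential type, and their games are solved level by level through the risk-sensitive Shapley equation or its risk-neutral version. In this sense the exponential theory is the only one available for this class of policies. Among continuous monotone criteria, private lotteries over policies enlarge the class exactly to those with the betweenness property.

Two questions are not settled here. Among discontinuous criteria we have treated only quantiles and target probabilities. We have also not classified the criteria that give a value when the players monitor each other's actions.

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{Pwall}}

\begin{proof}
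(a) In this part we give $\cD_K$ the $L^\infty$ topology. It is an open convex subset of the affine space $E=\{p\in L^\infty[-K,K]:\int p=1\}$, and $\rho$ is continuous on it. For $p\in\cD_K$, let $B_p\subset\cD_K$ be the open ball in $E$ with center $p$ and radius $\frac13\operatorname{ess\,inf}p$. Any two elements of $B_p$ are within a factor $2$ of each other. By (M), the relatively closed sets $\{\rho\ge w\}\cap B_p$ and $\{\rho\le w\}\cap B_p$ are midpoint convex, hence convex, for every $w$. So $\{\rho<v\}\cap B_p$, an increasing union of such sets, is convex too.

Let $G=\{p\in\cD_K:\rho(p)<v\}$, and let $\Gamma$ be the boundary of $G$ in $\cD_K$. Then $\rho=v$ on $\Gamma$. For $p\in\Gamma$, the sets $B_p\cap G$ and $B_p\setminus G$ are nonempty and convex, and the first is open. The Hahn--Banach theorem gives a continuous affine function $\Phi_p$ on $E$ that is negative on the first set and nonnegative on the second. The two sets partition $B_p$, so
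\begin{equation}\label{local}
\Gamma\cap B_p=\{\Phi_p=0\}\cap B_p .
\end{equation}

Choose $p\in\Gamma$ on the segment $[p_0,p_1]$. Put $\Phi=\Phi_p$ and $H=\{\Phi=0\}\cap\cD_K$. We show that $H\subset\Gamma$. Let $O$ be the interior of $H\cap\Gamma$ relative to $H$. By \eqref{local}, $p\in O$. If $p'\in H$ lies in the closure of $O$, then $p'\in\Gamma$, and $\Phi_{p'}$ vanishes on $O\cap B_{p'}$. This is a nonempty relatively open subset of the affine space $\{\Phi=0\}$, so $\Phi_{p'}$ vanishes on that whole space. By \eqref{local}, $p'\in O$. Since $H$ is connected, $O=H$.

Thus $\rho=v$ on $H$, and $p_0,p_1\notin H$. As $H$ meets $[p_0,p_1]$, we may choose the sign of $\Phi$ so that $\Phi(p_0)<0<\Phi(p_1)$.

Next, $\Phi$ is bounded on $\cD_K$. Suppose that $\Phi(p_n')\to+\infty$ with $p_n'\in\cD_K$. Then $(1-t_n)p_0+t_np_n'\in H$ for some $t_n\to0$. These laws converge weakly to $p_0$, which gives the contradiction $\rho(p_0)=v$. The same argument with $p_1$ bounds $\Phi$ from below.

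Extend $\Phi$ to a continuous linear functional on $L^\infty[-K,K]$. We have shown that $|\Phi(f)|\le C\int f$ whenever $\operatorname{ess\,inf}f>0$, for some constant $C$. By continuity this holds for all $f\ge0$, so $|\Phi(f)|\le C\|f\|_1$ for all $f$. Hence $\Phi(f)=\int uf$ for some $u\in L^\infty[-K,K]$, and $u/\|u\|_\infty$ is the required wall.

(b) The two closed sets cover $\cP_K$ because $\cD_K$ is dense. If $\xi$ lies in both, there are $p_n^\pm\in\cD_K$ converging weakly to $\xi$ with $\pm\int up_n^\pm\ge0$. Some convex combination $p_n$ of $p_n^+$ and $p_n^-$ has $\int up_n=0$. Then $\rho(p_n)=v$ and $p_n\to\xi$, so $\rho(\xi)=v$. The assertion on paths follows by connectedness.

(c) Take $p_n\in\cD_K$ converging weakly to $\delta_{y_1}$. Then $f+sp_n$ belongs to $\cD_K$ and converges to $\xi$. Also $\pm\int u(f+sp_n)>0$, because $\|u\|_\infty=1$.
\end{proof}

\section{Proof of Proposition \ref{Pkey}}

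\begin{proof}
Extend $u$ by zero outside $[-K,K]$. On $\mathcal S=C_c^\infty(-K,K)$ consider the linear functionals
\[
\ell_0(f)=\int f,\qquad\ell_1(f)=\int uf,\qquad\ell_2(f)=-\int uf' .
\]
They are linearly independent. Indeed, a nontrivial relation means that $c_0+c_1u+c_2u'=0$ in the sense of distributions on $(-K,K)$. Since $u$ is not constant, $c_2\ne0$. Then $u$ agrees a.e.\ with a classical solution of an equation $u'=\theta u+\kappa$. This solution changes sign, so it vanishes at some point $c$ and equals $\kappa e_\theta(\cdot-c)$, which is excluded. Hence there are $\phi_1,\phi_2\in\mathcal S$ with
\[
(\ell_0,\ell_1,\ell_2)(\phi_1)=(0,1,0),\qquad(\ell_0,\ell_1,\ell_2)(\phi_2)=(0,0,1).
\]

There is a probability density $m\in\mathcal S$ that is positive on the supports of $\phi_1$ and $\phi_2$ and has $\ell_1(m)=0$. To find it, start with any nonnegative element of $\mathcal S$ that is positive on these supports. Since $u$ takes both signs, $\ell_1$ takes both signs on the nonnegative elements of $\mathcal S$. Add a suitable multiple of one of them, and normalize. Put $\gamma=\ell_2(m)$, and fix $k>0$ with $4k|\phi_2|\le m$.

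For small $\eps>0$ take the test game with
\[
T=\eps^{-1/2},\qquad y_0=0,\qquad\mu=m-\tfrac12k\eps\,\phi_1,\qquad\sigma=k\,\phi_2-\gamma\eps\,\phi_1 .
\]
Then $\mu$ is a probability density and \eqref{adm} holds, as soon as $(2|\gamma|+k/2)\eps|\phi_1|\le m/2$. Since $|W(t)|\le2t$, all translations in \eqref{law} are by at most $2\sqrt\eps$. So all the laws $\cL(z)$ lie in $\cP_K$ when $\eps$ is small. They have the stated form, with
\[
f_z(y)=\int_0^Te^{-t}\,\big(\mu+z(t)\sigma\big)\big(y-\eps W(t)\big)\,dt\le2\|\mu\|_\infty .
\]

In what follows, the constants in $O(\cdot)$ do not depend on $\eps$ or $z$. For $f\in\mathcal S$, Taylor's formula gives
\[
\Big|\int u(y)f(y-w)\,dy-\ell_1(f)-w\ell_2(f)\Big|\le\tfrac12w^2\|u\|_\infty\|f''\|_1 .
\]
For $f=\mu+z(t)\sigma$, the norm $\|f''\|_1$ is bounded uniformly, and
\[
\ell_1(f)=-\tfrac12k\eps-\gamma\eps z(t),\qquad\ell_2(f)=\gamma+kz(t).
\]
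Since $\int_0^Te^{-t}W(t)^2dt\le8$, we obtain
\[
\int uf_z=\eps\int_0^Te^{-t}\Big[-\frac k2+\gamma\big(W(t)-z(t)\big)+k\,z(t)W(t)\Big]dt+O(\eps^2).
\]
Now $z=W'$ a.e.\ and $W(0)=0$. Integration by parts gives
\[
\int_0^Te^{-t}(W-z)\,dt=-e^{-T}W(T),\qquad
\int_0^Te^{-t}zW\,dt=\frac12e^{-T}W(T)^2+\frac12\int_0^Te^{-t}W^2dt .
\]
As $T^2e^{-T}=O(\eps)$, it follows that
\begin{equation}\label{quad}
\int uf_z=\frac{k\eps}2\Big(\int_0^Te^{-t}W(t)^2\,dt-1\Big)+O(\eps^2).
\end{equation}

For $z=0$, the right side is $-k\eps/2+O(\eps^2)$. For $z=\alpha\pm1$ we have $W(t)=\int_0^t\alpha\pm t$, and the average of the two values of $W(t)^2$ is at least $t^2$. Since $\int_0^Te^{-t}t^2dt=2+O(\eps)$, one of the two signs makes \eqref{quad} at least $k\eps/2+O(\eps^2)$. Finally $e^{-T}=o(\eps)$, so for small $\eps$ the inequalities \eqref{key} hold for all $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{Tmixed}}

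\begin{proof}
(a) We compare the model with games of short stage duration, an idea familiar from the risk-neutral theory \cite{Ney13}. Choose $\Lambda>\max|q(\{x\}|x,a,b)|$, and put $P(\cdot|x,a,b)=\delta_x+q(\cdot|x,a,b)/\Lambda$. By uniformization, the process can be built from a Poisson clock of rate $\Lambda$: at each ring, actions are drawn from the current distributions of the two policies, and the state moves according to $P$. Let $K>T\|r\|+\|g\|$, where $\|\cdot\|$ is the supremum norm.

Divide $(0,T]$ into $N$ periods $I_j$ of length $\Delta=T/N$, and define a discrete-time game $\mathbb G_N$. In period $j$ and state $y_j$, the players choose actions $a_j,b_j$, and the payoff is $\Delta\,r(y_j,a_j,b_j)$. With probability $1-e^{-\Lambda\Delta}$ the state then moves according to $P$; otherwise it stays. The terminal reward is $g$, and $R_N$ denotes the total payoff. A pure strategy maps state histories to actions, and there are finitely many. The law of $R_N$ is bilinear in the mixed strategies. By betweenness, $\rho$ of this law is both quasiconcave and quasiconvex in each of them. Sion's theorem \cite{Sion58}, which gives the minimax equality for continuous quasiconcave--quasiconvex functions on compact convex sets, provides a value $v_N$ and an optimal mixed strategy $s_1$ of player~1.

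In the original model, let player~1 draw a pure strategy from $s_1$, apply it to the states at times $0,\Delta,2\Delta,\dots$, and hold each action during its period. After a jump, player~1 uses a fixed admissible action of the current state until the period ends. This is a mixed policy.

Let $\pi_2$ be any mixed policy of player~2. It can be imitated in $\mathbb G_N$ as follows. Player~2 draws the private variable and keeps a fictitious continuous-time path. For $t\in I_j$, let $\beta_j(t)$ be the distribution that $\pi_2$ prescribes if this path stays constant from the start of $I_j$. Player~2 draws $U_j$ uniformly in $I_j$, and draws $b_j$ from $\beta_j(U_j)$. If the state changes in period $j$, a jump at time $U_j$ is added to the fictitious path. This rule uses only the state history and private randomness, so it is a mixed strategy of $\mathbb G_N$. Against $s_1$, it gives a law of $R_N$ with $\rho\ge v_N$.

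We now couple the two plays, using the same initial lotteries. Attach to each ring independent uniform marks for drawing the actions and the next state. Let the move according to $P$ take place in period $j$ of $\mathbb G_N$ exactly when $I_j$ contains a ring. In that case let $U_j$ be a uniformly chosen ring of $I_j$, and use its marks. Otherwise use an independent uniform time and fresh marks. Then $U_j$ and its marks are uniform and independent of whether $I_j$ contains a ring, so both plays have the correct laws. Except on an event of probability at most $N(\Lambda\Delta)^2/2$, no period contains two rings. In that case the fictitious path equals the real path, by induction on $j$, and
\[
|R_N-R|\le\Big|\sum_jM_j\Big|+2\|r\|\Delta\cdot\#\{\text{rings}\},\qquad
M_j:=\Delta\,r(y_j,a_j,b_j)-\int_{I_j}r(y_j,a_j,\beta_j(t))\,dt ,
\]
where $r$ is extended to distributions by averaging. Given the initial lotteries and the earlier periods, $M_j$ has mean zero, and $|M_j|\le2\|r\|\Delta$. Therefore
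\[
\mathbb E|R_N-R|\le\frac{2\|r\|T}{\sqrt N}+\frac{2\|r\|\Lambda T^2+K\Lambda^2T^2}{N},
\]
whatever $\pi_2$ is. Since $\rho$ is uniformly continuous on $(\cP_K,d)$, the lower value in mixed policies is at least $v_N-o(1)$. By symmetry, the upper value is at most $v_N+o(1)$. So the two values coincide.

(b) In \eqref{aff}, mixed policies only replace $\bar a,\bar b$ by their expectations. So the proof of property (M) in Lemma \ref{Lmid} remains valid, and Proposition \ref{Pwall} applies. By density it suffices to prove betweenness on each $\cD_K$.

Let $p,p'\in\cD_K$ and $m\in[p,p']$, and suppose that $\max\{\rho(p),\rho(p')\}<v<\rho(m)$. Let $p_0$ and $p_1$ be the laws whose distribution functions are, respectively, the maximum and the minimum of those of $p$ and $p'$. Their densities agree at almost every point with $p$ or with $p'$, so they lie in $\cD_K$. Every law in $[p,p']$ dominates $p_0$ and is dominated by $p_1$. Hence $\rho(p_0)<v<\rho(p_1)$, and there is a wall $u$ of level $v$ with $\int up_0<0<\int up_1$.

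If $\int up\ge0$, then the segment $[p_0,p]$ contains a law with $\rho=v$. That law is dominated by $p$, which contradicts $\rho(p)<v$. So $\int up<0$. Likewise $\int up'<0$, and therefore $\int um<0$. But then $[m,p_1]$ contains a law with $\rho=v$ that dominates $m$, which contradicts $\rho(m)>v$. The case $\rho(m)<\min\{\rho(p),\rho(p')\}$ is symmetric.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR14} N. B\"auerle and U. Rieder, More risk-sensitive Markov decision processes, \emph{Math. Oper. Res.} 39 (2014), 105--120.
\bibitem{BR17} N. B\"auerle and U. Rieder, Zero-sum risk-sensitive stochastic games, \emph{Stochastic Process. Appl.} 127 (2017), 622--642.
\bibitem{Ber64} L. D. Berkovitz, A differential game with no pure strategy solution, in \emph{Advances in Game Theory}, Ann. of Math. Studies 52, Princeton University Press, 1964, 175--194.
\bibitem{Bla56} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.
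\bibitem{BDS12} D. B. Brown, E. De Giorgi and M. Sim, Aspirational preferences and their representation by risk measures, \emph{Management Sci.} 58 (2012), 2095--2113.
\bibitem{Chew89} S. H. Chew, Axiomatic utility theories with the betweenness property, \emph{Ann. Oper. Res.} 19 (1989), 273--298.
\bibitem{Crawford90} V. P. Crawford, Equilibrium without independence, \emph{J. Econom. Theory} 50 (1990), 127--154.
\bibitem{Dekel86} E. Dekel, An axiomatic characterization of preferences under uncertainty: weakening the independence axiom, \emph{J. Econom. Theory} 40 (1986), 304--318.
\bibitem{GKP16} M. K. Ghosh, K. S. Kumar and C. Pal, Zero-sum risk-sensitive stochastic games for continuous time Markov chains, \emph{Stoch. Anal. Appl.} 34 (2016), 835--851.
\bibitem{GZ17} X. Guo and Y. Zhang, Zero-sum continuous-time Markov pure jump game over a fixed duration, \emph{J. Math. Anal. Appl.} 452 (2017), 1194--1208; arXiv:1611.03913.
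\bibitem{HM72} R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes, \emph{Management Sci.} 18 (1972), 356--369.
\bibitem{KS09} M. Kupper and W. Schachermayer, Representation results for law invariant time consistent functions, \emph{Math. Financ. Econ.} 2 (2009), 189--210.
\bibitem{MPST24} X. Mu, L. Pomatto, P. Strack and O. Tamuz, Monotone additive statistics, \emph{Econometrica} 92 (2024), 995--1031.
\bibitem{Ney13} A. Neyman, Stochastic games with short-stage duration, \emph{Dyn. Games Appl.} 3 (2013), 236--278.
\bibitem{Pratt64} J. W. Pratt, Risk aversion in the small and in the large, \emph{Econometrica} 32 (1964), 122--136.
\bibitem{RU02} R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, \emph{J. Banking Finance} 26 (2002), 1443--1471.
\bibitem{Sion58} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.
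\bibitem{Weber06} S. Weber, Distribution-invariant risk measures, information, and dynamic consistency, \emph{Math. Finance} 16 (2006), 419--441.
\bibitem{Wei18} Q. Wei, Zero-sum games for continuous-time Markov jump processes with risk-sensitive finite-horizon cost criterion, \emph{Oper. Res. Lett.} 46 (2018), 69--75.
\bibitem{ZGX21} J. Zhang, X. P. Guo and L. Xia, Zero-sum risk-sensitive continuous-time stochastic games with unbounded payoff and transition rates and Borel spaces, arXiv preprint, March 2021.
\end{thebibliography}

\end{document}
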